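# The Local Gradient Complexity of Low-Rank Matrix Factorization: Trading Strong Convexity for Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\mathcal L(UU^\top)$ over $U\in\mathbb R^{d\times r}$, starting from a point $U_0$ in an explicit neighborhood of a rank-$r$ solution $U^*$. The loss is $L$-smooth and $\mu$-strongly convex on positive semidefinite matrices of rank at most $r$, and $\mu=0$ is allowed. Let $\delta$ be the smallest eigenvalue of the optimal gradient on the orthogonal complement of the columns of $U^*$. We show that if $\mu\sigma_r^2(U_0)+\delta>0$ and the problem constants are known, then
$$O\Big(\big(\sqrt\kappa+\min\{r^2,\sqrt{L/\mu}\}\big)\log(1/\epsilon)\Big)$$
factored function and gradient evaluations suffice for accuracy $\epsilon$. Here $\kappa$ is an explicit condition number that stays finite at $\mu=0$. A matching worst-case lower bound holds for deterministic methods.

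In the strongly convex setting of Zhou, Cao and Gu (2020), our guarantee has a faster rate and a larger neighborhood, and is attained by a simple momentum method. Without strong convexity it gives an accelerated linear rate under no growth condition. That case uses a cutting-plane method whose arithmetic cost we do not bound.

## 1 Introduction

Many estimation problems take the form
$$\min_{M\succeq0}\ \mathcal L(M),\tag{1.1}$$
where $M$ is $d\times d$ and the solution has rank $r<d$. The Burer–Monteiro approach replaces (1.1) by
$$\min_{U\in\mathbb R^{d\times r}}\ \mathcal G(U):=\mathcal L(UU^\top).\tag{1.2}$$
Let $U^*$ solve (1.2), and write
$$M^*=U^*U^{*\top},\qquad S=\nabla\mathcal L(M^*),\qquad \tau=\frac{\|U^*\|_2}{\sigma_r(U^*)},\qquad \widehat L=L+\frac{\|S\|_2}{\|U^*\|_2^2}.$$
For losses that are restricted $\mu$-strongly convex and $L$-smooth, Zhou et al. (2020) proposed accelerated factored gradient descent (AFGD). Its local complexity is $O(\tau^3\sqrt{\widehat L/\mu}\,\log(1/\epsilon))$.

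This bound is void when $\mu=0$, which happens in matrix completion as soon as one diagonal entry is unobserved. It also treats $S$ only as a source of difficulty. However, a positive eigenvalue of $S$ penalizes any rotation of the column space toward its eigenvector, and so supplies curvature. We determine how far this curvature can replace strong convexity.

Let $\delta$ be the smallest eigenvalue of $S$ on $\ker M^*$. Strict complementarity is the condition $\delta>0$, and $\delta<0$ means that the rank constraint is active. Our contributions are as follows.

- **A weaker hypothesis.** Near a rank-$r$ solution, we replace $\mu>0$ by $\mu\ge0$ and $\mu\sigma_r^2(U_0)+\delta>0$ (Theorem 4.3). For $\mu=0$ the complexity is $O\big((r^2+\sqrt{(L\|U_0\|_2^2+\|S\|_2)/\delta})\log(1/\epsilon)\big)$. Neither quadratic growth nor uniqueness of $M^*$ is assumed.
- **A better rate and radius.** For $\mu>0$ and $S\succeq0$, we improve the complexity bound of AFGD by a factor of order at least $\tau^2$, and of order $\tau^3$ if $S=0$. We also enlarge its neighborhood (Corollary 4.4).
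- **Optimality.** For deterministic methods, the coefficient of $\log(1/\epsilon)$ is optimal in $(r,\kappa,L/\mu)$ up to a universal constant (Theorem 4.7).
- **A global version.** Suppose the loss is convex and smooth everywhere, and $S$ has at most $r$ eigenvalues below a known $\delta>0$. Then a bound on $\|M^*\|_2$ replaces the initialization, and $M^*$ may have rank below $r$. The price is queries of higher rank (Theorem 4.9).

**Table 1.** Local gradient complexity for $S\succeq0$, without the factor $\log(1/\epsilon)$. The quantity $\tau'\ge\tau$ depends on chosen $r\times r$ submatrices of $U^*$, and $\kappa$ is defined in (3.1).

| Method | Requires | Complexity |
|---|---|---|
| FGD (Bhojanapalli et al., 2016) | $\mu>0$ | $\tau^2\widehat L/\mu$ |
| Li and Lin (2017) | $\mu>0$ | $\tau\tau'\sqrt{\widehat L/\mu}$ |
| AFGD (Zhou et al., 2020) | $\mu>0$ | $\tau^3\sqrt{\widehat L/\mu}$ |
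| This paper | $\mu>0$ or $\delta>0$ | $\sqrt\kappa+\min\{r^2,\sqrt{L/\mu}\}$ |

Section 2 reviews earlier work, Section 3 describes the algorithms, and Section 4 states the results. All proofs are in the appendices.

**Notation.** $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, and PSD stands for positive semidefinite. We write $D_f(z',z)=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$, and $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$. The distance $\operatorname{dist}(U,V)$ is the minimum of $\|U-VO\|_F$ over orthogonal $O$. An oracle call returns a function value and a gradient. A positive number divided by zero is $+\infty$.

## 2 Related Work

**Factored methods.** Li and Lin (2017) and Zhou et al. (2020) obtain acceleration by restricting $\mathcal G$ to a slice on which it is locally strongly convex. We keep their idea of removing the rotational symmetry, but use the coordinates of the Nyström approximation (Williams and Seeger, 2001). Scaled gradient descent (Tong et al., 2021) removes the dependence on $\tau$ without accelerating in $L/\mu$. Feng and Yuan (2026) prove an asymptotic accelerated rate for Nesterov's method on $C^2$ functions under the Polyak–Łojasiewicz inequality, which can fail in our setting. For $\delta<0$, our hypothesis is akin to the local concavity condition of Barber and Ha (2018).

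**Strict complementarity.** Garber (2019b) shows that an eigengap in the optimal gradient makes projected gradient steps low rank near a solution, an idea we use in Theorem 4.9. Garber (2019a) proves linear convergence of Frank–Wolfe without strong convexity for rank-one solutions. For higher rank, the linear rates of Ding et al. (2020) and Garber (2025, 2026) rest on quadratic growth.

**Cutting planes and acceleration.** For convex problems with one block of small dimension $m$, Gladin et al. (2021) nest an accelerated method inside a cutting-plane method, so that the two costs multiply. Fomin and Gasnikov (2026) reduce the factor $m\sqrt\kappa$ to $\sqrt{m\kappa}$ for saddle-point problems. Our Algorithm 2 combines the accelerated level scheme of Lan (2015) with the classical center-of-gravity method. Gaussian-weighted centroids appear in the work of Bubeck et al. (2020) on chasing convex bodies.

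**Lower bounds.** Our constructions adapt the resisting oracles of Nemirovski and Yudin (1983), the tridiagonal example of Nesterov (2004), and the smoothing approach of Guzmán and Nemirovski (2015).

## 3 The Proposed Algorithms

The algorithms receive $U_0$, the constants $L$ and $\mu$, and bounds $\delta\le s$ on the eigenvalues of $S$ on $\ker M^*$, with $s\ge0$. Let $\lambda_i=\sigma_i^2(U_0)$, so that $\lambda_1\ge\dots\ge\lambda_r>0$, and define
$$\gamma=\mu\lambda_r+\delta,\qquad \kappa=\max_{i\le r}\frac{L\lambda_i+s}{\mu\lambda_i+\delta},\qquad \theta=\frac1{100}\min\Big\{1,\frac{\gamma}{L\lambda_r},\sqrt{\frac{L\lambda_r}{s}}\Big\},\qquad R=\theta\lambda_r.\tag{3.1}$$

### 3.1 Convexity in Nyström Coordinates

Choose an orthonormal basis in which $M_0:=U_0U_0^\top=\operatorname{diag}(\Lambda,0)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. For $z=(A,B)\in\mathbb S^r\times\mathbb R^{(d-r)\times r}$ with $A\succ0$, set
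$$U(z)=\begin{pmatrix}A\\B\end{pmatrix}A^{-1/2},\qquad M(z)=U(z)U(z)^\top=\begin{pmatrix}A&B^\top\\B&BA^{-1}B^\top\end{pmatrix},\qquad g(z)=\mathcal G(U(z)).$$
By the chain rule, one oracle call for $\mathcal G$ gives one for $g$. We work on
$$\mathcal Q=\{(A,B):\|A-\Lambda\|_F\le R,\ \|B\|_F\le R\}.$$
Gradients and projections refer to the Euclidean norm
$$\|z\|^2=8\big(L\|A\|_F^2+\|B\|_w^2\big),\qquad \|B\|_w^2=\sum_{i=1}^rw_i\|Be_i\|_2^2,\qquad w_i=L+s/\lambda_i.$$
With $\delta'=\delta-\gamma/20$, define
$$\omega(z)=\frac\mu2\|A\|_F^2+\mu\|B\|_F^2+\delta'\operatorname{tr}(BA^{-1}B^\top).$$

**Proposition 3.1.** Under the assumptions of Theorem 4.3, $M^*=M(z^*)$ for some $z^*\in\mathcal Q$. Moreover, all $z=(A,B)$ and $z'=(A',B')$ in $\mathcal Q$ satisfy
$$0\le D_\omega(z',z)\le D_g(z',z)\le\tfrac12\|z'-z\|^2,\tag{3.2}$$
$$\|z'-(A',BA^{-1}A')\|^2\le16\kappa\,D_\omega(z',z).\tag{3.3}$$
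If $\mu>0$, they also satisfy
$$\|z'-z\|^2\le36\max\{\kappa,L/\mu\}\,D_\omega(z',z).\tag{3.4}$$

Thus $g$ is convex on $\mathcal Q$ even when $\mu=0$. By (3.3), it can lack curvature only along a subspace of dimension $r(r+1)/2$. This subspace varies with the base point.

### 3.2 A Momentum Method

When $\mu>0$, we apply a standard form of Nesterov's method to $g$.

> **Algorithm 1.** Set $x_0=v_0=(\Lambda,0)$ and $\alpha=(18\max\{\kappa,L/\mu\})^{-1/2}$. For $k\ge0$:
> 1. $y_k=(x_k+\alpha v_k)/(1+\alpha)$.
> 2. $v_{k+1}=\Pi_{\mathcal Q}\big((1-\alpha)v_k+\alpha y_k-\nabla g(y_k)/\alpha\big)$.
> 3. $x_{k+1}=(1-\alpha)x_k+\alpha v_{k+1}$.

Besides the oracle call, an iteration takes $O(dr^2)$ operations and the solution of one monotone scalar equation for the projection.

### 3.3 A Method for Small or Vanishing $\mu$

We describe the second method in a general setting. Let $g$ and a known function $\omega$ satisfy (3.2) on a compact convex subset $\mathcal Q$ of a Euclidean space $\mathbb E$, and put $g^*=\min_{\mathcal Q}g$. Let $\ell_y(z)=g(y)+\langle\nabla g(y),z-y\rangle$.

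The method stores an incumbent $x\in\mathcal Q$ and a convex model $\phi\le g$. The model is the maximum of $\ell_y+D_\omega(\cdot,y)$ over the points $y$ added so far. The gap and the localization set are
$$\Gamma=g(x)-\min_{\mathcal Q}\phi\ \ge\ g(x)-g^*,\qquad \mathcal S=\{z\in\mathcal Q:\phi(z)\le g(x)\}.$$
To initialize, add any $y\in\mathcal Q$ and let $x$ minimize $\ell_y$ over $\mathcal Q$. Then (3.2) gives $\Gamma\le\frac12\operatorname{diam}(\mathcal Q)^2$. The method runs in epochs, and stops if $\Gamma=0$.

An epoch takes as input a linear map $\pi:\mathbb E\to\mathbb R^m$ with $\operatorname{vol}(\pi\mathcal Q)>0$, an affine map $J:\mathbb R^m\to\mathbb E$, and a number $\chi\ge1$ such that
$$\|z-J\pi z\|^2\le\chi\Gamma\qquad\text{for all }z\in\mathcal S.\tag{3.5}$$
We allow $m=0$, in which case a point has volume one. Within an epoch, $\Gamma$ and $\mathcal S$ denote their values at its start.

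> **Algorithm 2 (one epoch).** Set $l=g(x)-\Gamma/2$, $\alpha=1/(9\sqrt\chi)$, $\eta^2=\Gamma\sqrt\chi/4$ and $\mathcal H=\mathbb E$. Let $\mathbb P$ be the law of $Ja+(\eta/2)\xi$, where $a$ is uniform on $\pi\mathcal S$ and $\xi$ is an independent standard Gaussian in $\mathbb E$. Repeat $\lceil42\sqrt\chi\rceil+6m$ times:
> 1. Let $v$ be the mean of $\mathbb P$ conditioned on $\mathcal H$, and let $\tilde v=\Pi_{\mathcal Q}(v)$.
> 2. Query $y=(1-\alpha)x+\alpha\tilde v$ and add it to the model.
> 3. Query $x^+=\Pi_{\mathcal Q}(y-\nabla g(y))$. Replace $x$ by $x^+$ if $g(x^+)\le g(x)$.
> 4. Let $\mathcal T=\{z\in\mathcal Q:\phi(z)\le l\}$. End the epoch if $\mathcal T$ is empty. Otherwise set $p=\Pi_{\mathcal T}(v)$.
> 5. If $\|v-p\|>\eta$, intersect $\mathcal H$ with $\{z:\langle v-p,z-v\rangle\le0\}$.

We call a step *cutting* if $\|v-p\|>\eta$, and a *progress* step if $\|v-p\|\le\eta$.

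For problem (1.2), let $(\widehat A,\widehat B)$ minimize $\phi$ over $\mathcal Q$ at the start of the epoch, and use
$$m=r(r+1)/2,\qquad \pi(A,B)=A,\qquad JA=(A,\widehat B\widehat A^{-1}A),\qquad \chi=16\kappa.\tag{3.6}$$

## 4 Main Theory

**Assumption 4.1.** The loss $\mathcal L:\mathbb S^d\to\mathbb R$ is differentiable. There are $L>0$ and $\mu\in[0,L]$ such that all PSD matrices $M,M'$ of rank at most $r$ satisfy
$$\frac\mu2\|M'-M\|_F^2\le D_{\mathcal L}(M',M)\le\frac L2\|M'-M\|_F^2,\qquad \|\nabla\mathcal L(M')-\nabla\mathcal L(M)\|_2\le L\|M'-M\|_F.$$

**Assumption 4.2.** The minimizer $U^*$ of (1.2) has rank $r$. With $P_\perp$ the projector onto $\ker M^*$, we have $\delta P_\perp\preceq S\preceq sP_\perp$, where $s\ge0$.

Stationarity gives $SU^*=0$, so such $\delta$ and $s$ always exist.

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold. Suppose that $U_0$ has rank $r$, that $\gamma>0$, and that $\|U_0U_0^\top-M^*\|_F\le R$. Put $\Delta=64(L+s/\lambda_r)R^2$.

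1. If $\mu>0$, Algorithm 1 satisfies $\mathcal G(U(x_k))-\mathcal G(U^*)\le(1-\alpha)^k\Delta$.
2. For every $\mu\ge0$, after $k$ epochs of Algorithm 2 with the choices (3.6), we have $\mathcal G(U(x))-\mathcal G(U^*)\le(3/4)^{k/2}\Delta$. Each epoch makes $O(r^2+\sqrt\kappa)$ oracle calls.

Hence, for $\epsilon\le\Delta/2$, an $\epsilon$-optimal factor is found with $O(\mathsf T\log(\Delta/\epsilon))$ oracle calls for $\mathcal G$, where
$$\mathsf T=\sqrt\kappa+\min\{r^2,\sqrt{L/\mu}\}.$$

**Corollary 4.4.** Let Assumption 4.1 hold with $\mu>0$, let $U^*$ have rank $r$, and let $S\succeq0$. Suppose that
$$\operatorname{dist}(U_0,U^*)\le\frac{\mu\,\sigma_r(U^*)}{1200\,\tau^2\widehat L}.$$
Then Algorithm 1, run with $\delta=0$ and $s=\|S\|_2$, reaches accuracy $\epsilon\le\Delta/2$ in
$$O\bigg(\sqrt{\frac{L+\|S\|_2/\sigma_r^2(U^*)}{\mu}}\,\log\frac\Delta\epsilon\bigg)$$
iterations.

**Remark 4.5.** The square root above is at most $\tau\sqrt{\widehat L/\mu}$, against $\tau^3\sqrt{\widehat L/\mu}$ for AFGD. The radius for AFGD is of order $\sigma_r(U^*)\tau^{-9}(\mu/\widehat L)^{3/2}$.

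We make the comparison for $S\succeq0$, which holds whenever $M^*$ solves (1.1). The analysis of AFGD also needs some condition on $\delta$. For $\mathcal L(M)=\frac12\|M-I\|_F^2$, every $U$ with orthonormal columns is optimal, so the growth bound in Lemma B.5 of Zhou et al. (2020) fails. In this example $\mu\sigma_r^2(U^*)+\delta=0$.

**Remark 4.6.** Part 2 of Theorem 4.3 is a statement about oracle complexity. The centroids and convex subproblems of Algorithm 2 need no oracle calls, but we claim no bound on their time or memory cost.

The next theorem shows that $\mathsf T$ cannot be improved, even with a stronger oracle.

**Theorem 4.7.** There is a universal constant $c>0$ with the following property. Let $r,N\ge1$, $d=r+2N+2$, $L=s=1$ and $U_0=(I_r,0)^\top$. Let $\mu\in[0,1/2]$ and $\gamma=\mu+\delta\in(0,1/4]$, so that $\kappa=2/\gamma$.

Consider any deterministic method that makes $N$ oracle calls for $\mathcal L$, at arbitrary symmetric matrices, and returns $U\in\mathbb R^{d\times r}$. Then there is an instance satisfying the assumptions of Theorem 4.3 on which
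$$\mathcal G(U)-\mathcal G(U^*)\ge c\,\gamma^4r^{-4}\exp\big(-N/(c\mathsf T)\big).$$
Its loss is $\mu$-strongly convex and $1$-smooth on all of $\mathbb S^d$.

**Remark 4.8.** The theorem covers all $r\ge1$, $\kappa\ge8$ and $L/\mu\in[2,\infty]$. Its instances also satisfy Assumption 4.2 for any smaller $\delta$, and $R\to0$ as $\gamma\to0$. So in this normalization, if $\mu+\delta\le0$, no deterministic method has a dimension-free linear rate in any fixed neighborhood. In this sense the condition $\gamma>0$ is sharp.

Our last result removes the initialization and the dependence on $\sigma_r(U^*)$, under global assumptions on the loss.

**Theorem 4.9.** Let $\mathcal L$ be convex on $\mathbb S^d$, with gradient $L$-Lipschitz in the Frobenius norm. Let $M^*$ solve (1.1) with $\|M^*\|_2\le\lambda$, and suppose that $S$ has at most $r$ eigenvalues smaller than $\delta>0$. Put $H=r\lambda\|S\|_2+Lr\lambda^2$, and let $0<\epsilon\le H/2$.

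Given $L,\lambda,\delta,r$, a deterministic method finds $U\in\mathbb R^{d\times r}$ with $\mathcal G(U)\le\mathcal L(M^*)+\epsilon$ within
$$O\bigg(\frac{\sqrt r\,L\lambda}{\delta}+\Big(r^2+\sqrt{\frac{L\lambda}{\delta}}\Big)\log\frac H\epsilon\bigg)$$
oracle calls for $\mathcal L$. All but the first $O(1+\sqrt rL\lambda/\delta)$ calls are at PSD matrices of rank at most $2r$.

## 5 Conclusions

Near a rank-$r$ solution, accelerated linear convergence is governed by $\mu\sigma_r^2+\delta$. When this quantity is positive, the worst-case deterministic cost per digit of accuracy is of order $\sqrt\kappa+\min\{r^2,\sqrt{L/\mu}\}$ oracle calls. It remains open whether the $r^2$ regime can be reached with iterations as cheap as those of Algorithm 1, and whether the lower bound extends to randomized methods.

## A Proof of Main Results

### A.1 Proof of Proposition 3.1

Write $Z=BA^{-1}$, $Z'=B'A'^{-1}$, $\dot A=A'-A$, $\dot B=B'-B$ and
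$$E=B'-ZA'=\dot B-Z\dot A.$$
Put $\zeta=\theta/(1-\theta)\le1.02\theta$. The subscript $22$ denotes the lower right block. We use two lemmas, which are proved in Appendix B.

**Lemma A.1.** For $A,A'\succ0$ and any differentiable $\mathcal L$,
$$D_g(z',z)=D_{\mathcal L}(M(z'),M(z))+\big\langle\nabla\mathcal L(M(z))_{22},\,EA'^{-1}E^\top\big\rangle.$$

**Lemma A.2.** Under the assumptions of Theorem 4.3, $M^*=M(z^*)$ for some $z^*\in\mathcal Q$. Every $z\in\mathcal Q$ satisfies
$$\|Z\|_2\le\zeta,\qquad(1-\zeta)\Lambda^{-1}\preceq A^{-1}\preceq(1+\zeta)\Lambda^{-1},\qquad \delta'I\preceq\nabla\mathcal L(M(z))_{22}\preceq(s+L\lambda_r)I.$$

*Proof of Proposition 3.1.* Lemma A.1, applied to the linear loss $\operatorname{tr}M_{22}$, gives
$$D_\omega(z',z)=\frac\mu2\|\dot A\|_F^2+\mu\|\dot B\|_F^2+\delta'\operatorname{tr}(EA'^{-1}E^\top).$$
Since $\|M(z')-M(z)\|_F^2\ge\|\dot A\|_F^2+2\|\dot B\|_F^2$, the two lemmas and Assumption 4.1 yield $D_g\ge D_\omega$.

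We now bound $D_\omega$ from below. Let $\nu_i=\mu+\delta/\lambda_i$. Then
$$\nu_i\ge\gamma/\lambda_i,\qquad \nu_i\ge w_i/\kappa,\qquad |\delta'|/\lambda_i\le1.05\nu_i+\mu.$$
We also have $\mu\theta\le\nu_i/100$. For $\delta\ge0$ this follows from $\nu_i\ge\mu$, and for $\delta<0$ from $\nu_i\ge\gamma/\lambda_r\ge100L\theta$.

Using $\|\dot B\|_F^2=\|E+Z\dot A\|_F^2\ge(1-\zeta)\|E\|_F^2-\zeta\|\dot A\|_F^2$ and Lemma A.2, we obtain
$$\begin{aligned}
D_\omega(z',z)&\ge\frac\mu4\|\dot A\|_F^2+\sum_i\Big(\mu(1-\zeta)+\frac{\delta'-\zeta|\delta'|}{\lambda_i}\Big)\|Ee_i\|_2^2\\
&\ge\frac\mu4\|\dot A\|_F^2+\sum_i(0.95\nu_i-1.05\zeta\nu_i-2\zeta\mu)\|Ee_i\|_2^2\\
&\ge\frac\mu4\|\dot A\|_F^2+\frac1{2\kappa}\|E\|_w^2.
\end{aligned}\tag{A.1}$$
This proves $D_\omega\ge0$. It also proves (3.3), whose left side equals $8\|E\|_w^2$.

The definition of $\theta$ gives
$$\|Z\dot A\|_w^2\le w_r\zeta^2\|\dot A\|_F^2\le3\cdot10^{-4}L\|\dot A\|_F^2.\tag{A.2}$$
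Hence $\|z'-z\|^2\le9L\|\dot A\|_F^2+16\|E\|_w^2$, and (3.4) follows from (A.1).

It remains to bound $D_g$ from above. Expanding the products shows that
$$(M(z')-M(z))_{22}=\dot BZ^\top+Z'\dot B^\top-Z'\dot AZ^\top.$$
Thus $\|M(z')-M(z)\|_F^2\le2\|\dot A\|_F^2+3\|\dot B\|_F^2$, and
$$D_g(z',z)\le L\|\dot A\|_F^2+1.5\|\dot B\|_w^2+1.02\|E\|_w^2\le4\big(L\|\dot A\|_F^2+\|\dot B\|_w^2\big)=\tfrac12\|z'-z\|^2.$$
The first inequality uses Lemmas A.1 and A.2, and the second uses (A.2). □

### A.2 Proof of Theorem 4.3

The following two lemmas hold in the general setting of Section 3.3. The first says that each epoch shrinks either the gap or the volume of the projected localization set.

**Lemma A.3.** Suppose that (3.5) holds, and let $\Gamma_+$ and $\mathcal S_+$ be the gap and localization set after the epoch.

1. Either $\Gamma_+\le3\Gamma/4$, or else $m\ge1$ and $\operatorname{vol}(\pi\mathcal S_+)\le2^{-m}\operatorname{vol}(\pi\mathcal S)$.
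2. Every progress step satisfies $g(x^+)\le g^*+\Gamma$ and $\|x^+-y\|\le2\sqrt\Gamma$.

Both statements remain true for any choice of $\tilde v\in\mathcal Q$ such that $\|\tilde v-p\|\le3\eta$ in progress steps. Statement 1 allows $x^+$ to be discarded outside progress steps. Statement 2 allows it to be discarded in any step.

**Lemma A.4.** Suppose that $k$ consecutive epochs use the same $\pi$, with $m\ge1$, and satisfy statement 1 of Lemma A.3. Let $H$ bound both their initial gap and $\max_{\mathcal Q}g-g^*$. Then afterwards $g(x)-g^*\le(3/4)^{k/2}H$.

*Proof of Theorem 4.3.* The point $z^*$ minimizes $g$ on the open set $\{A\succ0\}$, so $\nabla g(z^*)=0$. Since $\operatorname{diam}(\mathcal Q)^2\le\Delta$, (3.2) gives $g-g^*\le\Delta/2$ on $\mathcal Q$.

*Part 1.* By (3.4), $g$ is $\alpha^2$-strongly convex on $\mathcal Q$. Let $\bar v=(1-\alpha)v_k+\alpha y_k$. Then $x_{k+1}-y_k=\alpha(v_{k+1}-\bar v)$, and $v_{k+1}$ minimizes $\ell_{y_k}+\frac\alpha2\|\cdot-\bar v\|^2$ over $\mathcal Q$. Therefore
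$$\begin{aligned}
g(x_{k+1})&\le(1-\alpha)g(x_k)+\alpha\Big[\ell_{y_k}(v_{k+1})+\frac\alpha2\|v_{k+1}-\bar v\|^2\Big]\\
&\le(1-\alpha)g(x_k)+\alpha\Big[\ell_{y_k}(z^*)+\frac\alpha2\|z^*-\bar v\|^2-\frac\alpha2\|z^*-v_{k+1}\|^2\Big]\\
&\le(1-\alpha)\Big[g(x_k)+\frac{\alpha^2}2\|z^*-v_k\|^2\Big]+\alpha g^*-\frac{\alpha^2}2\|z^*-v_{k+1}\|^2.
\end{aligned}$$
The first line uses (3.2), and the second the minimality of $v_{k+1}$. The third uses convexity of the squared norm and strong convexity of $g$. So $\Phi_k=g(x_k)-g^*+\frac{\alpha^2}2\|z^*-v_k\|^2$ satisfies $\Phi_{k+1}\le(1-\alpha)\Phi_k$, and $\Phi_0\le\Delta$.

*Part 2.* The function $\phi-\omega$ is a maximum of affine functions. First-order optimality of the model minimizer $\hat z=(\widehat A,\widehat B)$ therefore gives
$$\phi(z)-\phi(\hat z)\ge D_\omega(z,\hat z)\qquad\text{for all }z\in\mathcal Q.$$
For $z\in\mathcal S$ the left side is at most $\Gamma$. So (3.3) implies (3.5) for the choices (3.6). Lemmas A.3 and A.4 now apply with $H=\Delta$.

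For the final claim, use Algorithm 1 if $\sqrt{L/\mu}\le r^2$, and Algorithm 2 otherwise. □

### A.3 Proof of Corollary 4.4

*Proof.* Write $\sigma=\sigma_r(U^*)$. We have
$$\|M_0-M^*\|_F\le3\|U^*\|_2\operatorname{dist}(U_0,U^*)\le\frac{\mu\sigma^2}{400\tau\widehat L},$$
so Weyl's inequality gives $\lambda_r\ge\sigma^2/2$. Next, $\gamma/(L\lambda_r)=\mu/L$ and $L\lambda_r/s\ge L/(2\tau^2\widehat L)$. Hence $\theta\ge\mu/(200\tau\widehat L)$, and $\|M_0-M^*\|_F\le R$. Part 1 of Theorem 4.3 applies with $\max\{\kappa,L/\mu\}=(L+s/\lambda_r)/\mu$. □

### A.4 Proof of Theorem 4.7

We use one construction for each term of $\mathsf T$. In both, the output counts as query number $N+1$.

**Lemma A.5.** In the setting of Theorem 4.7, there is an instance of the stated kind on which the error is at least $(\gamma/20)^4\exp(-8(N+1)\sqrt\gamma)$.

**Lemma A.6.** Let $m,k\ge1$. For every deterministic first-order method on $\mathbb R^m$, there is a function $F$ with the following properties. It is $100m$-smooth and $1/(21m)$-strongly convex, and its minimizer satisfies $\|a^*\|_2\le2\sqrt m$. Each of the first $mk$ queries $a$ satisfies $F(a)-F(a^*)\ge10^{-6k}$.

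*Proof of Theorem 4.7.* If $\delta\le0$ or $2100\mu>1$, then $\mathsf T=O(\gamma^{-1/2})$, and Lemma A.5 suffices.

Otherwise, let $m\ge1$ be the largest integer with $m\le r(r+1)/2$ and $2100m^2\mu\le1$. It is of order $\min\{r^2,\mu^{-1/2}\}$. Split $M-M_0$ into orthonormal coordinates $(a,a')$, where $a\in\mathbb R^m$ consists of coordinates of the upper left block. With $t=R/(2\sqrt m)$, define
$$\mathcal L(M)=\frac{t^2}{100m}F(a/t)+\frac\mu2\|a'\|_2^2+\delta\operatorname{tr}M_{22}.$$
This loss is $\mu$-strongly convex and $1$-smooth, and one call for $F$ simulates one call for $\mathcal L$.

Since $\delta>0$, the minimizer over the PSD cone has coordinates $(ta^*,0)$. It has rank $r$, lies within $R=\gamma/100$ of $M_0$, and has $S=\delta P_\perp$. Lemma A.6 with $k=\lceil(N+1)/m\rceil$ gives an error of at least $R^210^{-6k}/(400m^2)$.

We use this instance if $m\ge\sqrt\kappa$, and the instance of Lemma A.5 otherwise. □

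### A.5 Proof of Theorem 4.9

We apply Section 3.3 with $g=\mathcal L$, $\omega=0$, $\|X\|=\sqrt L\|X\|_F$ and
$$\mathcal Q=\{X:0\preceq X\preceq\lambda I,\ \operatorname{tr}X\le r\lambda\}.$$
Optimality gives $S\succeq0$ and $SM^*=0$. So $M^*$ has rank at most $r$ and lies in $\mathcal Q$. Also, $\operatorname{diam}(\mathcal Q)^2\le2Lr\lambda^2$ and $\max_{\mathcal Q}g-g^*\le H$.

**Lemma A.7.** Once $\Gamma\le\delta^2/(200L)$, one can compute from the model a map $\pi$ with $m=r(r+1)/2$ such that the following statements hold in that epoch and in every later one.

1. Condition (3.5) holds with $\chi=\max\{1,40L\lambda/\delta\}$ and a map $J$ computed from the current model.
2. Every point of $\mathcal S$ is within $\sqrt\Gamma/2$ of a point of $\mathcal Q$ of rank at most $r$.
3. If $y\in\mathcal Q$ and $x^+=\Pi_{\mathcal Q}(y-\nabla g(y))$ satisfy $g(x^+)\le g^*+\Gamma$ and $\|x^+-y\|\le2\sqrt\Gamma$, then $x^+$ has rank at most $r$.

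*Proof of Theorem 4.9.* While $\Gamma>\delta^2/(200L)$, run epochs with $m=0$, $J\equiv x$ and $\chi=2Lr\lambda^2/\Gamma$. By Lemma A.3, each multiplies the gap by at most $3/4$. Their costs are therefore bounded by a geometric sum of order $\sqrt rL\lambda/\delta$.

Next, replace $x$ by $x^+=\Pi_{\mathcal Q}(x-\nabla g(x))$. Since $g(x^+)\le g(x)-\frac12\|x^+-x\|^2$, statement 3 of Lemma A.7 shows that the new incumbent has rank at most $r$.

From then on, use the maps of Lemma A.7 and make two changes to Algorithm 2. Let $\tilde v$ be a point nearest to $v$ among those of $\mathcal Q$ with rank at most $r$. Discard $x^+$ without querying it whenever its rank exceeds $r$.

In a progress step we have $p\in\mathcal S$ and $\eta\ge\sqrt\Gamma/2$. Statement 2 of Lemma A.7 gives $\|\tilde v-v\|\le2\eta$, and hence $\|\tilde v-p\|\le3\eta$. By statement 2 of Lemma A.3 and statement 3 of Lemma A.7, no progress step discards $x^+$. So Lemmas A.3 and A.4 apply and give the stated complexity.

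Finally, both $x$ and $\tilde v$ have rank at most $r$. Every query therefore has rank at most $2r$, and the last incumbent factors as $UU^\top$ with $U\in\mathbb R^{d\times r}$. □

## B Proofs of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* Substituting $B'=ZA'+E$ gives
$$B'A'^{-1}B'^\top-BA^{-1}B^\top=\big(Z\dot AZ^\top+EZ^\top+ZE^\top\big)+EA'^{-1}E^\top.$$
The bracket is linear in $z'-z$, and the last term is of second order. The other blocks of $M(\cdot)$ are linear. So $M(z')-M(z)$ differs from its linearization by exactly $\operatorname{diag}(0,EA'^{-1}E^\top)$. The identity follows from the chain rule. □

### B.2 Proof of Lemma A.2

*Proof.* On $\mathcal Q$ we have $(1-\theta)\Lambda\preceq A\preceq(1+\theta)\Lambda$, which gives the bounds on $A^{-1}$ and $Z$.

The point $z^*=(M^*_{11},M^*_{21})$ lies in $\mathcal Q$. Since $M^*$ has rank $r$ and $M^*_{11}\succ0$, its Schur complement vanishes. Hence $M^*=M(z^*)$.

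With $Z^*=M^*_{21}(M^*_{11})^{-1}$, the block $(P_\perp)_{22}=(I+Z^*Z^{*\top})^{-1}$ lies between $(1-\zeta^2)I$ and $I$. Since $\delta\le\gamma$ and $s\ge0$, Assumption 4.2 yields
$$(\delta-0.01\gamma)I\preceq S_{22}\preceq sI.$$
Finally, $\|M(z)-M_0\|_F^2\le(3+\zeta^2)R^2$, so $\|M(z)-M^*\|_F\le3R$. Thus
$$\|\nabla\mathcal L(M(z))-S\|_2\le3LR\le0.03\min\{\gamma,L\lambda_r\}.$$
The last two displays give the bounds on $\nabla\mathcal L(M(z))_{22}$. □

### B.3 Proof of Lemma A.3

We rely on two classical results.

**Lemma B.1** (Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

**Lemma B.2** (Šidák, 1967). Centered jointly Gaussian variables $X_j$ satisfy $\Pr(|X_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le t_j)$.

*Proof of Lemma A.3.* Let $g_0=l+\Gamma/2$ be the value of the incumbent at the start of the epoch. During the epoch $g(x)$ never increases and $\phi$ never decreases. So the sets $\mathcal T$ are nested and contained in $\mathcal S$.

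*Progress steps.* Here $\|\tilde v-p\|\le3\eta$; for $\tilde v=\Pi_{\mathcal Q}(v)$ this follows from nonexpansiveness. Let $x$ be the incumbent before the step, and set
$$u=(1-\alpha)x+\alpha p,\qquad q=\ell_y+\tfrac12\|\cdot-y\|^2.$$
Then $\|u-y\|^2\le9\alpha^2\eta^2=\alpha\Gamma/4$, and $\ell_y(p)\le\phi(p)\le l$. The point $x^+$ minimizes the $1$-strongly convex function $q$ over $\mathcal Q$, and $q\ge g$ there. Hence
$$g(x^+)+\tfrac12\|u-x^+\|^2\le q(u)\le(1-\alpha)g(x)+\alpha(l+\Gamma/8).\tag{B.1}$$
The right side is at most $g_0\le g^*+\Gamma$. So $g(x^+)\le g^*+\Gamma$ and $\|x^+-y\|\le\sqrt{2\Gamma}+\sqrt\Gamma/6$. This proves statement 2.

If there are at least $18\sqrt\chi=2/\alpha$ progress steps, iterating (B.1) gives
$$g(x)\le l+\Gamma/8+e^{-2}\cdot3\Gamma/8\le g_0-\Gamma/4,$$
and so $\Gamma_+\le3\Gamma/4$. If $\mathcal T$ becomes empty, then $\Gamma_+\le\Gamma/2$.

*Cutting steps.* In the remaining case, the final set $\mathcal T$ is nonempty and there are $n>24\sqrt\chi+6m$ cutting steps. The measure $\mathbb P$ and its restrictions to convex sets are log-concave, and each cut passes through the current mean. By Lemma B.1, the final $\mathcal H$ satisfies
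$$\mathbb P(\mathcal H)\le(2/3)^n.\tag{B.2}$$

Let $v_j$ and $p_j$ be the points of the $j$th cutting step, and let $n_j=(v_j-p_j)/\|v_j-p_j\|$. By the projection property, every $z$ in the final $\mathcal T$ satisfies $\langle n_j,z-v_j\rangle\le-\eta$. Therefore $z+\frac\eta2\mathcal C\subseteq\mathcal H$, where
$$\mathcal C=\{e:|\langle n_j,e\rangle|\le2\text{ for all }j\}.$$
Put $b=2(z-J\pi z)/\eta$. By (3.5), $\|b\|^2/2\le8\sqrt\chi$. Hence
$$\Pr\big(J\pi z+\tfrac\eta2\xi\in\mathcal H\big)\ge\Pr(\xi\in b+\mathcal C)=e^{-\|b\|^2/2}\,\mathrm E\big[\mathbf 1_{\mathcal C}(\xi)\cosh\langle b,\xi\rangle\big]\ge e^{-8\sqrt\chi}\,0.95^n.$$
The equality uses the symmetry of $\mathcal C$, and the last inequality uses Lemma B.2. Integrating over $a=\pi z\in\pi\mathcal T$ and comparing with (B.2), we get
$$\frac{\operatorname{vol}(\pi\mathcal T)}{\operatorname{vol}(\pi\mathcal S)}\le e^{8\sqrt\chi}\Big(\frac{2}{2.85}\Big)^n\le e^{8\sqrt\chi-n/3}<e^{-2m}\le6^{-m}.$$
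This is impossible for $m=0$, so $m\ge1$.

Suppose that $\Gamma_+>3\Gamma/4$. A minimizer $\hat z$ of the final model then has $\phi(\hat z)<g_0-3\Gamma/4$. By convexity, $\frac23\hat z+\frac13\mathcal S_+\subseteq\mathcal T$. It follows that
$$\operatorname{vol}(\pi\mathcal S_+)\le3^m\operatorname{vol}(\pi\mathcal T)\le2^{-m}\operatorname{vol}(\pi\mathcal S).\qquad\square$$

### B.4 Proof of Lemma A.4

*Proof.* The gaps never increase, and the localization sets are nested. If at least $k/2$ epochs shrink the gap by the factor $3/4$, the claim follows from $g(x)-g^*\le\Gamma$.

Otherwise, the final set satisfies $\operatorname{vol}(\pi\mathcal S)\le2^{-mk/2}\operatorname{vol}(\pi\mathcal Q)$. Let $z^*$ minimize $g$ on $\mathcal Q$, and let $t=(g(x)-g^*)/H\le1$. Since $g$ is convex and $\phi\le g$, we have $z^*+t(\mathcal Q-z^*)\subseteq\mathcal S$. Comparing the volumes of the images under $\pi$ gives $t\le2^{-k/2}$. □

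### B.5 Proof of Lemma A.5

*Proof.* Let $n=N+1$, $\rho=R/2=\gamma/200$ and $\gamma'=\gamma+\mu\rho^2\le2\gamma$. Define $\varrho\in(0,1)$ by $\varrho+\varrho^{-1}=2+8\gamma'$. Then
$$\varrho\ge\max\{1/6,\,e^{-4\sqrt\gamma}\},\qquad 1-\varrho^2\ge(1-\varrho)^2=8\gamma'\varrho\ge\gamma.$$
Let $T$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. It satisfies $0\preceq T\preceq4I$. Put
$$q(x)=\tfrac18x^\top Tx-\beta x_1,\qquad x_i^*=4\beta\varrho^i,$$
with $\beta>0$ chosen so that $\|x^*\|_2=\rho$. Direct substitution gives $\nabla q(x^*)=-2\gamma'x^*$. Moreover,
$$(x_n^*)^2\ge\rho^2(1-\varrho^2)\varrho^{2n}\ge\rho^2\gamma e^{-8n\sqrt\gamma}.\tag{B.3}$$

*The instance.* Write $A=M_{11}$ and $B=M_{21}$. For $O\in\mathbb R^{2n\times n}$ with orthonormal columns $o_j$, define
$$\mathcal L(M)=\frac\mu2\|M-M_0\|_F^2+\frac14\|A-I\|_F^2+q(O^\top Be_1)+\delta\operatorname{tr}M_{22}+(\delta+\mu\rho^2)\rho^2\,e_1^\top Ae_1.$$
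This loss is $\mu$-strongly convex and $1$-smooth. Set
$$z=Ox^*,\qquad Z=ze_1^\top,\qquad U^*=\begin{pmatrix}I\\Z\end{pmatrix},\qquad K=\begin{pmatrix}-Z^\top\\I\end{pmatrix}.$$
Then $\|M^*-M_0\|_F^2=2\rho^2+\rho^4\le R^2$. Comparing blocks gives $S=K(\delta I+\mu zz^\top)K^\top$.

The columns of $K$ span $\ker M^*$, and $K^\top K=I+zz^\top$. So the eigenvalues of $S$ on $\ker M^*$ are $\delta$ and $\delta+\gamma'\rho^2$. Hence $\delta P_\perp\preceq S\preceq P_\perp$.

The nonzero eigenvalues of $M^*$ are at least $1$. By the Eckart–Young theorem, $M^*$ is a best rank-$r$ approximation of $M^*+P_\perp$. This means that $\|M-M^*\|_F^2\ge2\langle P_\perp,M\rangle$ whenever $M$ has rank at most $r$. For such $M\succeq0$,
$$\mathcal L(M)-\mathcal L(M^*)=D_{\mathcal L}(M,M^*)+\langle S,M\rangle\ge\gamma\langle P_\perp,M\rangle+\tfrac14\|A-I\|_F^2.\tag{B.4}$$
In particular, $U^*$ is optimal.

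*The adversary.* Let $b_j$ be the vector $Be_1$ of the $j$th query. Choose $o_j$ orthogonal to $b_1,\dots,b_j$ and to $o_1,\dots,o_{j-1}$. Then $O^\top b_j$ is supported on the first $j-1$ coordinates. Since $T$ is tridiagonal, the $j$th answer depends only on $o_1,\dots,o_j$, so the construction is consistent.

The output $M$ satisfies $o_n^\top Be_1=0$. The vector $u=Ko_n=(-x_n^*e_1,\,o_n)$ lies in $\ker M^*$ and has $\|u\|_2^2\le2$. With $a=e_1^\top Ae_1$, it follows that
$$\langle P_\perp,M\rangle\ge\tfrac12u^\top Mu\ge\tfrac12(x_n^*)^2a.$$
By (B.4), the error is at least $1/16$ if $a\le1/2$, and at least $\gamma(x_n^*)^2/4$ otherwise. The lemma follows from (B.3). □

### B.6 Proof of Lemma A.6

*Proof.* We build a maximum of convex pieces in phases $j=0,\dots,k-1$, each consisting of $m$ queries. Let $h_j=1000^{-j}$, $c_0=0$, $\beta_0=0$ and $\beta_{j+1}=\beta_j-h_j^2/2$. Define
$$\psi_j(a)=\beta_j+\frac{\|a-c_j\|_2^2}{40m},\qquad t_j(a)=\frac{\|a-c_j\|_\infty}{h_j}.$$

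Phase $j$ begins by adding the piece $p_{j,0}=\psi_j+h_j^2(2t_j-3)$. At its $i$th query $a$, let $u_{j,i}$ maximize $\langle u,a-c_j\rangle$ over the signed coordinate vectors whose coordinate has not yet been used in this phase. Then add the piece
$$p_{j,i}=\psi_j+h_j\langle u_{j,i},\cdot-c_j\rangle-\frac{i\,h_j^2}{10m}.$$
At the end of the phase, set $c_{j+1}=c_j-h_j\sum_iu_{j,i}$.

Let $\Psi$ be the maximum of all pieces, and let $F$ be its Moreau envelope,
$$F(a)=\min_b\big\{\Psi(b)+50m\|b-a\|_2^2\big\}.$$
Since $\Psi$ is $1/(20m)$-strongly convex, $F$ is $100m$-smooth and $1/(21m)$-strongly convex. It has the same minimizer and minimum as $\Psi$.

The adversary answers each query using the envelope of $\Psi'$, the maximum of the pieces added so far. Two estimates will show that these answers agree with $F$.

*(i) Later phases.* Every piece of phase $j$ is at most $b_j:=\psi_j+2h_j^2t_j$. We have
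$$b_{j+1}-\psi_j\le h_j^2\Big(-\frac12+\frac{t_j}{20}+\frac1{40}+\frac{t_j+1}{500}\Big)=h_j^2(0.052\,t_j-0.473).$$
In particular $b_{j+1}\le b_j$. So every piece from a phase after $j$ is at most $\psi_j+h_j^2(0.052\,t_j-0.473)$.

*(ii) Earlier phases.* Suppose that $t_j(a)\le3$ and $j'<j\le k$. Backward induction gives $\|a-c_{j'+1}\|_\infty\le0.003h_{j'}$. So every piece of phase $j'$ has value at $a$ at most
$$\beta_{j'}+(0.026-0.994)h_{j'}^2\le\beta_j-0.45h_{j'}^2<\beta_j-3h_j^2.$$

*Consistency.* Let $a$ be the $i$th query of phase $j$, and let $\hat a$ be its proximal point for $\Psi'$. We claim that no later piece exceeds $\Psi'$ at $\hat a$, and that $\Psi'(\hat a)\ge\beta_j-0.13h_j^2$.

If $t_j(\hat a)\ge3$, then $p_{j,0}(\hat a)\ge\beta_j$. Moreover, $p_{j,0}$ dominates all later pieces at $\hat a$, by (i) and because $2t_j-3\ge t_j$.

If $t_j(\hat a)<3$, then by (ii) only pieces of phase $j$ are active at $\hat a$. Their subgradients there have $\ell_\infty$ norm at most $3h_j$, so $\|a-\hat a\|_\infty\le0.03h_j/m$. The choice of $u_{j,i}$ now gives
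$$p_{j,i'}(\hat a)\le p_{j,i}(\hat a)\quad\text{for }i'>i,\qquad p_{j,i}(\hat a)\ge\psi_j(\hat a)-0.13h_j^2.$$
By (i), the pieces of later phases are at most $\psi_j(\hat a)-0.3h_j^2$ at $\hat a$. This proves the claim.

Since $\Psi\ge\Psi'$ with equality at $\hat a$, the point $\hat a$ is also the proximal point for $\Psi$. The two envelopes therefore have the same value and gradient at $a$.

*The error.* We have $F(a)\ge\Psi(\hat a)\ge\beta_j-0.13h_j^2$. By (ii), $\min F\le\Psi(c_k)\le\beta_k\le\beta_j-h_j^2/2$. So the error is at least $0.37h_j^2\ge10^{-6k}$. Finally, $p_{0,0}(a^*)\le\min\Psi\le0$ gives $\|a^*\|_\infty\le3/2$. □

### B.7 Proof of Lemma A.7

*Proof.* We use the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5),
$$\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_F^2\le2L\,D_{\mathcal L}(X,Y).\tag{B.5}$$
By the minimax theorem, some convex combination $\bar\ell$ of the model's affine pieces satisfies $\min_{\mathcal Q}\bar\ell=\min_{\mathcal Q}\phi$. Let $\bar S$ be the same combination of the gradients $\nabla\mathcal L(y)$. By (B.5) and Jensen's inequality,
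$$g^*-\Gamma\le\min_{\mathcal Q}\phi\le\bar\ell(M^*)\le g^*-\frac{\|\bar S-S\|_F^2}{2L}.$$
Hence $\|\bar S-S\|_F\le\delta/10$.

Let $V$ have as columns orthonormal eigenvectors for the eigenvalues of $\bar S$ that are at most $\delta/4$. There are at most $r$ of them. Put $P=VV^\top$. For $X\in\mathcal S$ we have $PXP\in\mathcal Q$, so
$$\frac\delta4\operatorname{tr}((I-P)X)\le\bar\ell(X)-\bar\ell(PXP)\le\Gamma.\tag{B.6}$$
Since $X^2\preceq\lambda X$, this implies
$$\|X-PXP\|_F^2\le2\operatorname{tr}((I-P)X^2)\le8\lambda\Gamma/\delta.$$

*Statement 1.* Let $\bar S_0$ be the matrix $\bar S$ of the first epoch under consideration, and let $Q$ contain its bottom $r$ orthonormal eigenvectors. Set $\pi X=Q^\top XQ$. The image $\pi\mathcal Q=\{A:0\preceq A\preceq\lambda I\}$ has positive volume.

The other eigenvalues of $\bar S_0$ are at least $0.9\delta$, and $\|\bar S-\bar S_0\|_2\le\delta/5$. The Davis–Kahan $\sin\Theta$ theorem gives $\|(I-QQ^\top)V\|_2\le0.2/0.65<1/3$.

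Therefore $W=V(Q^\top V)^\dagger$ satisfies $WQ^\top V=V$ and $\|W\|_2^2\le9/8$; we take $W=0$ if $V$ is empty. With $JA=WAW^\top$, the map $J\pi$ fixes $PXP$. Thus
$$\|X-J\pi X\|^2\le(17/8)^2L\|X-PXP\|_F^2\le40L\lambda\Gamma/\delta.$$

*Statement 2.* By (B.6) and Ky Fan's inequality, the eigenvalues of $X$ beyond the $r$th sum to at most $4\Gamma/\delta$. Deleting them gives a point of $\mathcal Q$ at distance at most $4\sqrt L\,\Gamma/\delta\le\sqrt\Gamma/2$.

*Statement 3.* Let $G=\nabla\mathcal L(y)+L(x^+-y)$. Since $D_{\mathcal L}(x^+,M^*)\le g(x^+)-g^*\le\Gamma$, inequality (B.5) gives
$$\|G-S\|_F\le\sqrt{2L\Gamma}+2L\|x^+-y\|_F\le(\sqrt2+4)\sqrt{L\Gamma}<\delta.$$
The projection satisfies $\langle G,X-x^+\rangle\ge0$ for all $X\in\mathcal Q$. For a unit vector $u$ in the range of $x^+$, we may take $X=x^+-tuu^\top$ with small $t>0$. This gives $u^\top Gu\le0$, and so $u^\top Su<\delta$. By the Courant–Fischer theorem, the range of $x^+$ has dimension at most $r$. □
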